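\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_{N,s}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Restricted Isometry Constant of Subspace Projection Matrices Under Arbitrary Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low dimensional structure allows data to be compressed with little change in their mutual distances.
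For the projection matrices of $s$ dimensional subspaces of $\R^N$, Shen and Gu proved that a random orthoprojector has the restricted isometry property (RIP) with constant $\varepsilon$ from $O(\varepsilon^{-2}d\log(N/\varepsilon))$ measurements, where $d=s(N-s)$.
In this work we determine the best constant that any compression into $\R^m$, linear or not, can achieve.
With $D=N(N+1)/2-1$, it equals $\min\{1,\sqrt{d(1/m-1/D)}\}$ up to universal factors, for all $N$, $s$ and $m\le D-d$, and a random orthoprojector attains it.
Consequently the least number of measurements is $\Theta(\min\{N^2,s(N-s)/\varepsilon^2\})$ for every $0<\varepsilon<1$.
The lower bound already holds on any $1/4$-net of the projection matrices.
This gives concrete finite sets on which no nonlinear map improves the order of the Johnson--Lindenstrauss lemma.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A structured signal has far fewer degrees of freedom than entries, and compressive signal processing exploits this through the restricted isometry property (RIP). The property is known for random compressions of low rank matrices \cite{RFP,CP} and of smooth manifolds \cite{BW,EW}.

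Subspace projection matrices belong to both classes. Those of rank $s$ and size $N$ form a manifold of dimension $d=s(N-s)$. Shen and Gu \cite{SG} computed its condition number and deduced that $O(\varepsilon^{-2}d\log(N/\varepsilon))$ random orthonormal measurements give the RIP with constant $\varepsilon$. The covering argument of Cand\`es and Plan \cite{CP} removes the logarithm. Compressions of projection matrices also serve as feature maps for kernel methods on subspaces \cite{DJ}, where there is no need for them to be linear. It is therefore natural to ask whether some other map needs fewer than $d/\varepsilon^2$ measurements.

The existing lower bounds do not answer this question. For linear maps the factor $\varepsilon^{-2}$ is within reach of trace and width arguments, as in \cite{LNlinear,CD}, and we do not regard that special case as our contribution. For nonlinear maps on manifolds, the closest work is that of Iwen, Schmidt and Tavakoli \cite{IST}. Their Gaussian width bound gives $m=\Omega(d)$ here, and it does not grow as $\varepsilon\to0$. For sets of $M$ points, Alon \cite{Alon} showed that the simplex needs dimension $\Omega(\varepsilon^{-2}\log M/\log(1/\varepsilon))$ when $\varepsilon$ is not too small. Larsen and Nelson \cite{LN} obtained the sharp order $\varepsilon^{-2}\log M$, see also \cite{AK}. Their proof counts configurations, so it shows that some member of a large family is hard to compress, and it does not apply to a prescribed set.

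In this work we find the optimal isometry constant of projection matrices among all maps, up to universal factors. The result includes the correction that appears when $m$ approaches the dimension of the affine hull. The main step is the lower bound. We show that a near isometry is close in mean square to a bilinear function of two Gaussian factors. The remainder has size $\sqrt{\varepsilon}$, which is too large to discard, so we construct couplings under which its effect is of second order. The noncommutative Khintchine and Grothendieck inequalities then convert these couplings into a bound on $m$.

\section{Main result}
\label{sec:main}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{definition}
For $1\le s\le N-1$, let $\PP$ be the set of orthogonal projection matrices of rank $s$ in $\R^{N\times N}$, and let $\HH$ be the space of symmetric $N\times N$ matrices of trace zero. Put
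\[
r=\min\{s,N-s\},\qquad d=s(N-s),\qquad D=\dim\HH=\frac{N(N+1)}2-1 .
\]
\end{definition}

\begin{remark}
We have $Nr/2\le d\le Nr$ and $D\ge N^2/2\ge 2d$. For $P,Q\in\PP$, the chord $P-Q$ lies in $\HH$, has rank at most $2r$, and has operator norm at most $1$.
\end{remark}

\begin{definition}
The isometry constant $\varepsilon(f)$ of a map $f$ from a subset of $\PP$ to $\R^m$ is the least $\varepsilon\in[0,1]$ such that, for some scale $\lambda\ge0$ and all $P,Q$ in that subset,
\[
(1-\varepsilon)\|P-Q\|_F\le\lambda\|f(P)-f(Q)\|_2\le(1+\varepsilon)\|P-Q\|_F .
\]
A $1/4$-net is a finite set $\NN\subset\PP$ such that each $P\in\PP$ has some $P_0\in\NN$ with $\|P-P_0\|\le1/4$.
\end{definition}

\begin{remark}
There are $1/4$-nets with at most $17^{Nr}$ points. Take a maximal $1/8$-separated set, in operator norm, of $N\times r$ matrices $X$ with orthonormal columns. Its size is bounded by comparing volumes, and the matrices $XX^\T$, or $I-XX^\T$ if $s>N/2$, form the net.
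\end{remark}

A random orthoprojector from a Euclidean space to $\R^m$ is a uniformly distributed linear map with $m$ orthonormal rows.

\begin{theorem}\label{main}
Let $1\le s\le N-1$ and $1\le m\le D-d$, and put
\[
\Delta=\min\left\{1,\ \sqrt{d\left(\frac1m-\frac1D\right)}\right\}.
\]
\begin{enumerate}
\item[(a)] For $\beta>0$, a random orthoprojector $\A:\HH\to\R^m$, applied to $P-\frac sNI$, has isometry constant at most $C(1+\beta)\Delta$ on $\PP$ with probability at least $1-e^{-\beta d}$.
\item[(b)] Every map $f:\PP\to\R^m$ has $\varepsilon(f)\ge c\Delta$. More strongly, if $\NN$ is any $1/4$-net and $f:\NN\to\R^m$ is any map such that
\begin{equation}\label{additive}
\Big|\,\|f(P)-f(Q)\|_2^2-\|P-Q\|_F^2\,\Big|\le\eta r\qquad\text{for all }P,Q\in\NN,
\end{equation}
then $\eta\ge c\Delta$.
\end{enumerate}
\end{theorem}

After scaling, a map with isometry constant $\varepsilon$ satisfies \eqref{additive} with $\eta=6\varepsilon$. So the second statement in (b) implies the first.

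\begin{corollary}\label{count}
Let $1\le s\le N-1$, $0<\varepsilon<1$ and $\beta>0$. If $64(87+\beta)d/\varepsilon^2\le m<N^2$, then with probability at least $1-e^{-\beta d}$ a random orthoprojector $\A:\R^{N\times N}\to\R^m$ satisfies
\[
(1-\varepsilon)\frac{\sqrt m}{N}\le\frac{\|\A(P-Q)\|_2}{\|P-Q\|_F}\le(1+\varepsilon)\frac{\sqrt m}{N}\qquad\text{for all distinct }P,Q\in\PP .
\]
Conversely, every map $f:\PP\to\R^m$ with $\varepsilon(f)\le\varepsilon$ has
\[
m\ge c\min\{N^2,\ s(N-s)/\varepsilon^2\}.
\]
\end{corollary}

\begin{corollary}\label{JL}
Let $\NN$ be any $1/4$-net of $\mathcal P_{N,1}$ with $|\NN|\le17^N$. For every $N^{-1/2}\le\varepsilon<c$, every map $f:\NN\to\R^m$ with $\varepsilon(f)\le\varepsilon$ has $m\ge c\,\varepsilon^{-2}\log|\NN|$.
\end{corollary}

\begin{proof}
See section \ref{sec:proof} for all three statements.
\end{proof}

Corollary \ref{count} turns the theorem of \cite{SG} into a two-sided statement. Its first half is essentially contained in \cite{CP}, and Theorem \ref{main}(a) is the same argument applied to the smaller of the row space and the kernel. To our knowledge Theorem \ref{main}(b) is new, even for $s=1$. Since $\PP$ consists of rank $s$ matrices, it also shows that nonlinear maps cannot improve the order $\min\{N^2,sN/\varepsilon^2\}$ for low rank matrices. In Corollary \ref{JL} the hard set is prescribed, and one set serves the whole stated range of $\varepsilon$, although this range is narrower than that of \cite{LN,AK}.

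Section \ref{sec:near} develops the structure of a map satisfying \eqref{additive}, and section \ref{sec:proof} deduces the results above. The last few dimensions $D-d<m<D$ are discussed in Remark \ref{window}.

\section{Near Isometries of the Manifold of Projection Matrices}
\label{sec:near}
Throughout this section $f$ satisfies \eqref{additive}. Replacing $P$ by $I-P$ if necessary, we assume $s=r\le N/2$.

\subsection{Extension and bilinear part}
We first extend $f$ to all of $\HH$. We use the fact that errors in inner products survive convex combinations, which is familiar from terminal embeddings \cite{NN}. For $X\in\HH$ put
\[
\|X\|_K=\max\{\|X\|,\ \|X\|_*/(2r)\},\qquad w(X)=\sqrt{8r}\,\|X\|_K .
\]

\begin{lemma}\label{extension}
There is a continuous odd map $F:\HH\to\R^m$ such that
\begin{equation}\label{gram}
|\ip{F(X)}{F(X')}-\ip{X}{X'}|\le\eta\,w(X)w(X')\qquad\text{for all }X,X'\in\HH.
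\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the unit ball of $\|\cdot\|_K$. It contains every chord, and we claim that it is the convex hull of the chords. Let $X\in K$ have eigenvalues $\lambda_i$, and put $\tau=\sum_i\lambda_i^+=\sum_i\lambda_i^-\le r$. Define
\[
u_i=\frac{r-\tau}{N-2\tau}(1-|\lambda_i|),
\]
with $u_i=0$ if $\tau=r$. The vectors $\lambda^++u$ and $\lambda^-+u$ lie in $[0,1]^N$ and have sum $r$, so they are convex combinations of zero-one vectors with $r$ ones. Their difference is $\lambda$, which proves the claim.

Let $K_0=\mathrm{conv}(\NN-\NN)$. A chord has rank at most $2r$, so $\|P-P_0\|\le1/4$ implies $\|P-P_0\|_K\le1/4$. Hence $K\subset K_0+\frac12K$, and comparing support functions gives $K\subset2K_0$.

Triangulate the boundary of the polytope $K_0$ using its vertices. For each vertex fix a representation $P-Q$ with $P,Q\in\NN$, and assign to it the value $f(P)-f(Q)$. Extend linearly on the cone over each simplex. This gives a continuous map $F_0$, and we put $F(X)=(F_0(X)-F_0(-X))/2$. For every $X$ there are then $t_i\ge0$ and $P_i,Q_i\in\NN$ with
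\[
X=\sum_it_i(P_i-Q_i),\qquad F(X)=\sum_it_i(f(P_i)-f(Q_i)),\qquad\sum_it_i\le2\|X\|_K .
\]
By polarization, \eqref{additive} gives
\[
|\ip{f(P)-f(Q)}{f(P')-f(Q')}-\ip{P-Q}{P'-Q'}|\le2\eta r .
\]
Summing over the two representations proves \eqref{gram}.
\end{proof}

Integrating \eqref{gram} in both variables shows that, for a signed measure $\nu$ on $\HH$ with finite first moment,
\begin{equation}\label{average}
\Big\|\int F\,\mathrm d\nu\Big\|_2^2\le\Big\|\int X\,\mathrm d\nu(X)\Big\|_F^2+\eta\Big(\int w\,\mathrm d|\nu|\Big)^2 .
\end{equation}

Put $n=Nr$, and identify $g,h\in\R^n=\R^N\otimes\R^r$ with matrices $G,H\in\R^{N\times r}$. Let $\pi(A)=(A+A^\T)/2-(\tr A/N)I$ be the orthogonal projection onto $\HH$, and define
\[
Z(g,h)=\frac{\pi(GH^\T)}{\sqrt{rD}},\qquad\Phi(g,h)=F(Z(g,h)).
\]
For independent standard Gaussian $g,h$ we have $\E\|Z(g,h)\|_F^2=1$.

We also need other covariances. Call a symmetric $N\times N$ matrix $\Sigma$ \emph{admissible} if
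\[
\Sigma\succeq I,\qquad\tr\,\Sigma\le3N,\qquad r\|\Sigma\|\le3N,
\]
and write $\Lambda=\Sigma^{1/2}\otimes I_r$. The identity is admissible. A \emph{$\Sigma$-pair} is a pair $(g,h)$ of independent centered Gaussian vectors, each with covariance either $I$ or $\Lambda^2$.

For a standard Gaussian matrix $G$, the Chevet--Gordon inequality \cite{Gordon} states that $\E\|\Sigma^{1/2}G\|\le\sqrt{\tr\,\Sigma}+\sqrt{r\|\Sigma\|}$. The variance of this norm is at most $\|\Sigma\|$ by the Gaussian Poincar\'e inequality, so $\E\|\Sigma^{1/2}G\|^2\le15N$. If $A$ has rank at most $r$, then $\|\pi(A)\|\le2\|A\|$ and $\|\pi(A)\|_*\le2r\|A\|$. Thus $w(Z(g,h))^2\le32\|G\|^2\|H\|^2/D$, and every $\Sigma$-pair satisfies
\begin{equation}\label{weight}
\E\,w(Z(g,h))^2\le C_0:=14400 .
\end{equation}
By \eqref{gram} and the Cauchy--Schwarz inequality, two $\Sigma$-pairs with \emph{any} joint law therefore satisfy
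\begin{equation}\label{coupling}
\big|\E\ip{\Phi(g,h)}{\Phi(g',h')}-\E\ip{Z(g,h)}{Z(g',h')}\big|\le C_0\eta .
\end{equation}

Let $B_\Sigma:\R^n\times\R^n\to\R^m$ be the orthogonal projection of $\Phi$ onto the bilinear maps, taken in $L^2$ of the pair in which both covariances are $\Lambda^2$. Put $R_\Sigma=\Phi-B_\Sigma$.

\begin{lemma}\label{bilinear}
For every admissible $\Sigma$ and every $\Sigma$-pair, $\E\|R_\Sigma(g,h)\|_2^2\le C\eta$. For independent standard Gaussian $g,h$, we have $\E\|B_I(g,h)\|_2^2\ge1-C\eta$.
\end{lemma}

\begin{proof}
Suppose first that both covariances are $\Lambda^2$. Let $b,\rho,z$ be the mean squared norms of $B_\Sigma,R_\Sigma,Z$. The map $\Phi$ is odd in each argument. Hence $B_\Sigma$ is the degree $2$ part of its Hermite expansion, and $R_\Sigma$ contains only degrees $4$ and higher.

Apply \eqref{coupling} first with $(g',h')=(g,h)$, and then with $(g',h')$ equal to $2^{-1/2}$ times the sum of $(g,h)$ and an independent copy. The second coupling multiplies the contribution of degree $j$ by $2^{-j/2}$. We obtain
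\[
b+\rho\le z+C_0\eta,\qquad\frac b2+\frac\rho4\ge\frac z2-C_0\eta .
\]
So $\rho\le6C_0\eta$ and $b\ge z-5C_0\eta$. For $\Sigma=I$ this gives the second assertion.

Now let $(g,h)$ be any $\Sigma$-pair. Since $\Lambda^2\succeq I$, adding independent centered Gaussian vectors to $g$ and $h$ produces a pair $(\tilde g,\tilde h)$ with both covariances $\Lambda^2$. Every bilinear map $B$ satisfies $\E[B(\tilde g,\tilde h)\mid g,h]=B(g,h)$. Hence
\[
R_\Sigma(g,h)=\E[\Phi(g,h)-\Phi(\tilde g,\tilde h)\mid g,h]+\E[R_\Sigma(\tilde g,\tilde h)\mid g,h].
\]
The second term has mean squared norm at most $6C_0\eta$. For the first term, apply \eqref{average} to the point mass at $Z(g,h)$ minus the conditional law of $Z(\tilde g,\tilde h)$. Its first moment vanishes because $Z$ is bilinear. By \eqref{weight}, that term has mean squared norm at most $4C_0\eta$.
\end{proof}

\subsection{Error tensor of the bilinear part}
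Fix an admissible $\Sigma$ and define the four-linear form
\[
T(g,h,g',h')=\ip{B_\Sigma(g,\Lambda h)}{B_\Sigma(g',\Lambda h')}-\ip{Z(g,\Lambda h)}{Z(g',\Lambda h')}.
\]
Its coefficients are $T_{ijkl}$, with the indices in the order of the arguments. Direct use of Lemma \ref{bilinear} would control $T$ only to order $\sqrt\eta$. The following lemma does better, and it is the key step.

\begin{lemma}\label{twobounds}
With $\gamma=C(\eta+\sqrt{\eta n/D})$, the following hold.
\begin{enumerate}
\item[(i)] For independent standard Gaussian $g,g'$, the matrix $M_{jl}=\sum_{i,k}T_{ijkl}g_ig'_k$ satisfies $\E\|M\|_*\le\gamma$.
\item[(ii)] The form $V(A,A')=\sum_{i,j,k,l}T_{ijkl}(A\Lambda)_{jk}(A'\Lambda)_{li}$ on real $n\times n$ matrices satisfies $|V(A,A')|\le\gamma\|A\|\|A'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi,B,R,Z$ for the values of $\Phi,B_\Sigma,R_\Sigma,Z$ at $(g,\Lambda h)$, and use primes for their values at $(g',\Lambda h')$. Both of these will be $\Sigma$-pairs.

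(i) Choose an orthogonal matrix $O$, as a Borel function of $(g,g')$, with $\tr(MO)=\|M\|_*$. Let $h$ be standard Gaussian and independent of $(g,g')$, and put $h'=Oh$. By rotation invariance, $g,g',h'$ are also independent and standard. Averaging over $h$ first gives
\begin{align}
\E\|M\|_*&=\E\,T(g,h,g',h')\nonumber\\
&=\E\big[\ip{\Phi}{\Phi'}-\ip{Z}{Z'}\big]+\E\ip{R}{R'}-\E\ip{R}{\Phi'}-\E\ip{\Phi}{R'}.\label{expand}
\end{align}
The first two terms are at most $C\eta$ by \eqref{coupling} and Lemma \ref{bilinear}.

For the third term, condition on $\mathcal F=\sigma(g,h)$ and put $J=\Sigma^{1/2}H'$. Since $g'$ is independent of $\mathcal F$, the entries of $G'$ are conditionally orthonormal. The Cauchy--Schwarz and Bessel inequalities give
\[
\|\E[G'J^\T\mid\mathcal F]\|_F^2\le r\sum_{v=1}^N\sum_{t=1}^r\sum_{u=1}^N\big(\E[G'_{ut}J_{vt}\mid\mathcal F]\big)^2\le r\,\E[\|J\|_F^2\mid\mathcal F].
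\]
As $\E\|J\|_F^2=r\,\tr\,\Sigma\le3n$, it follows that $\E\|\E[Z'\mid\mathcal F]\|_F^2\le3n/D$. Applying \eqref{average} to the conditional law of $Z'$ and using \eqref{weight}, we get
\[
\E\|\E[\Phi'\mid\mathcal F]\|_2^2\le3n/D+C_0\eta .
\]
Since $R$ is $\mathcal F$-measurable,
\[
|\E\ip{R}{\Phi'}|=|\E\ip{R}{\E[\Phi'\mid\mathcal F]}|\le\sqrt{C\eta}\,\sqrt{3n/D+C_0\eta}.
\]
The last term of \eqref{expand} is bounded in the same way, because $g$ is independent of $(g',h')$.

(ii) We may assume $\|A\|,\|A'\|\le1$. Take jointly Gaussian standard vectors $x,h,x',h'$ such that $(h,x')$ is independent of $(h',x)$, with $\E hx'^\T=A$ and $\E h'x^\T=A'$. Put $g=\Lambda x$ and $g'=\Lambda x'$. Then $\E\,T(g,h,g',h')=V(A,A')$.

The conditional expectation $\E[B'\mid x,h]=B_\Sigma(\Lambda A^\T h,\Lambda A'x)$ is bilinear in $(g,\Lambda h)$. Both of these vectors have covariance $\Lambda^2$, so $\E\ip{R}{B'}=0$ by the definition of $B_\Sigma$. Likewise $\E\ip{B}{R'}=0$. Therefore
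\[
V(A,A')=\E\big[\ip{\Phi}{\Phi'}-\ip{Z}{Z'}\big]-\E\ip{R}{R'},
\]
which has absolute value at most $C\eta$.
\end{proof}

For a real tensor $U=(U_{ijkl})$, let $U_{12|34}$ be the matrix with rows $(i,j)$ and columns $(k,l)$. Let $U_{23|41}$ be the matrix with rows $(j,k)$ and columns $(l,i)$. Let $\Gamma_p(U)$ be the Gram matrix in the $p$-th index, for example $\Gamma_1(U)_{ii'}=\sum_{j,k,l}U_{ijkl}U_{i'jkl}$. We use two published inequalities.

The first is the second order noncommutative Khintchine inequality of Haagerup and Pisier \cite[Theorem 3.6]{HP}, which extends \cite{LPP}. For any real tensors $T$ and $U$, with $M$ formed from $T$ as in Lemma \ref{twobounds}(i),
\begin{equation}\label{khintchine}
|\ip TU|\le C\,\E\|M\|_*\,\max\big\{\|U_{12|34}\|,\ \|U_{23|41}\|,\ \|\Gamma_2(U)\|^{1/2},\ \|\Gamma_4(U)\|^{1/2}\big\}.
\end{equation}
It is stated there for Steinhaus variables. The Gaussian form follows by applying the contraction principle to each of the two sequences.

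The second is the noncommutative Grothendieck inequality of Pisier and Haagerup \cite{Pisier,Haagerup}. Suppose that a bilinear form on real matrices satisfies $|V(A,A')|\le\gamma\|A\|\|A'\|$, and that the four sums $\sum_bA_bA_b^\T$, $\sum_bA_b^\T A_b$, $\sum_bA'_bA_b'^\T$, $\sum_bA_b'^\T A'_b$ have norm at most $a$. Then
\begin{equation}\label{grothendieck}
\Big|\sum_bV(A_b,A'_b)\Big|\le8\gamma a .
\end{equation}
For complex matrices the constant is $2$, and complexifying $V$ multiplies its norm by at most $4$.

The tensors we need may have large $\|U_{23|41}\|$, so \eqref{khintchine} alone is not enough. We remove the large singular values and treat them by \eqref{grothendieck}.

\begin{lemma}\label{test}
Let $a>0$. Suppose that $\|U_{12|34}\|\le a$, that $\Gamma_2(U),\Gamma_4(U)\preceq a^2I$, and that $\Gamma_1(U),\Gamma_3(U)\preceq a^2\Lambda^2$. Then $|\ip TU|\le C\gamma a$.
\end{lemma}

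\begin{proof}
The singular value decomposition of $U_{23|41}$ reads
\[
U_{ijkl}=\sum_b\sigma_b(E_b)_{jk}(E'_b)_{li},
\]
where $(E_b)$ and $(E'_b)$ are orthonormal families of matrices. Hence
\begin{align*}
\Gamma_2(U)&=\sum_b\sigma_b^2E_bE_b^\T,&\Gamma_3(U)&=\sum_b\sigma_b^2E_b^\T E_b,\\
\Gamma_4(U)&=\sum_b\sigma_b^2E'_bE_b'^\T,&\Gamma_1(U)&=\sum_b\sigma_b^2E_b'^\T E'_b.
\end{align*}
Write $U=U^++U^-$, where $U^+$ collects the terms with $\sigma_b>a$. For these terms $\sigma_b\le\sigma_b^2/a$, so
\begin{equation}\label{large}
\sum_{\sigma_b>a}\sigma_bE_bE_b^\T\preceq aI,\qquad\sum_{\sigma_b>a}\sigma_bE_b^\T E_b\preceq a\Lambda^2,
\end{equation}
and the same holds for the $E'_b$.

For $\sigma_b>a$ put $A_b=\sqrt{\sigma_b}E_b\Lambda^{-1}$ and $A'_b=\sqrt{\sigma_b}E'_b\Lambda^{-1}$. By \eqref{large} and $\Lambda\succeq I$, these satisfy the hypothesis of \eqref{grothendieck}. Lemma \ref{twobounds}(ii) gives
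\[
|\ip T{U^+}|=\Big|\sum_{\sigma_b>a}V(A_b,A'_b)\Big|\le8\gamma a .
\]

Next, for matrices $Y,Y'$ of unit Frobenius norm, \eqref{large} gives
\begin{align*}
\Big|\sum_{i,j,k,l}U^+_{ijkl}Y_{ij}Y'_{kl}\Big|
&=\Big|\sum_{\sigma_b>a}\sigma_b\,\tr(YE_bY'E'_b)\Big|\\
&\le\Big(\sum_{\sigma_b>a}\sigma_b\|YE_b\|_F^2\Big)^{1/2}\Big(\sum_{\sigma_b>a}\sigma_b\|Y'E'_b\|_F^2\Big)^{1/2}\le a .
\end{align*}
Thus $\|U^-_{12|34}\|\le2a$. By construction $\|U^-_{23|41}\|\le a$ and $\Gamma_p(U^-)\preceq\Gamma_p(U)$. Now \eqref{khintchine} and Lemma \ref{twobounds}(i) give $|\ip T{U^-}|\le C\gamma a$.
\end{proof}

From now on we view a bilinear map $B$ also as the linear map on $\R^{n\times n}$ with $B(gh^\T)=B(g,h)$. Its squared Hilbert--Schmidt norm is $\E\|B(g,h)\|_2^2$ for independent standard Gaussian $g,h$. The last lemma compares $B_I$ with $Z$ on a subspace. It uses a change of density, a standard device in Banach space theory, to adapt $\Sigma$ to that subspace.

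\begin{lemma}\label{energy}
Let $q\ge d$, and let $X_1,\dots,X_q$ be orthonormal symmetric $N\times N$ matrices. Put $Y_t=X_t\otimes I_r/\sqrt r$ and
\[
b=\sum_{t=1}^q\|B_I(Y_t)\|_2^2,\qquad z=\frac1D\sum_{t=1}^q\|\pi(X_t)\|_F^2 .
\]
Then $b\le2z+e_q$ and $z\le2b+e_q$, where $e_q=C\big(\eta\sqrt{q/d}+\sqrt{\eta q/D}\big)$.
\end{lemma}

\begin{proof}
Choose
\[
\Sigma=I+\frac Nq\sum_tX_t^2 .
\]
Let $u_1,\dots,u_N$ be an orthonormal basis of $\R^N$. For a unit vector $v$, Bessel's inequality gives $\sum_t\|X_tv\|_2^2=\sum_i\sum_t\ip{X_t}{u_iv^\T}^2\le N$. Since $q\ge Nr/2$, we get $r\|\Sigma\|\le r+2N$. Also $\tr\,\Sigma=2N$, so $\Sigma$ is admissible. Moreover
\begin{equation}\label{marginal}
\sum_tY_t^2=\frac qn(\Sigma-I)\otimes I_r\preceq\frac qn\Lambda^2 .
\end{equation}

Put $W_t=Y_t\Lambda^{-1}$ and $U_{ijkl}=\sum_t(W_t)_{ij}(W_t)_{kl}$. The $Y_t$ are orthonormal and $\|\Lambda^{-1}\|\le1$. Hence $0\preceq U_{12|34}\preceq I$, and so $U_{12|34}^2\preceq U_{12|34}$. Taking the two partial traces of this inequality and using \eqref{marginal}, we obtain
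\begin{align*}
\Gamma_1(U)=\Gamma_3(U)&\preceq\sum_tW_tW_t^\T\preceq\sum_tY_t^2\preceq\frac qn\Lambda^2,\\
\Gamma_2(U)=\Gamma_4(U)&\preceq\sum_tW_t^\T W_t=\Lambda^{-1}\Big(\sum_tY_t^2\Big)\Lambda^{-1}\preceq\frac qnI .
\end{align*}
So Lemma \ref{test} applies with $a=\sqrt{2q/n}\ge1$.

Let $b'=\sum_t\|B_\Sigma(Y_t)\|_2^2$. Since $W_t\Lambda=Y_t$ and $Z(Y_t)=\pi(X_t)/\sqrt D$, we have $\ip TU=b'-z$. Therefore
\begin{equation}\label{first}
|b'-z|\le C\big(\eta\sqrt{q/d}+\sqrt{\eta q/D}\big).
\end{equation}
Finally, an independent standard pair $(g,h)$ is both an $I$-pair and a $\Sigma$-pair. Lemma \ref{bilinear} gives
\[
(\sqrt b-\sqrt{b'})^2\le\sum_t\|(B_I-B_\Sigma)(Y_t)\|_2^2\le\E\|R_\Sigma(g,h)-R_I(g,h)\|_2^2\le C\eta .
\]
Thus $b\le2b'+C\eta$ and $b'\le2b+C\eta$. Together with \eqref{first} and $q\ge d$, this proves the lemma.
\end{proof}

\section{Proof of Main Result}
\label{sec:proof}

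\begin{proof}[Proof of Theorem \ref{main}(b)]
If $m<d$, append zero coordinates to $f$ to reach dimension $d\le D-d$, where $\Delta\ge1/\sqrt2$. So it is enough to treat $d\le m\le D-d$. We apply Lemma \ref{energy} to the row space of $B_I$ when $m$ is small, and to its kernel when $m$ is large.

Suppose first that $m\le D/4$. The $i$-th coordinate of $B_I(Y)$ is $\ip{K_i}Y$, where $K_i=\E[\Phi_i(g,h)gh^\T]$ for independent standard Gaussian $g,h$. The map $\Phi$ is unchanged when $g$ and $h$ are exchanged. It is also unchanged when both are multiplied by $I_N\otimes O$, with $O$ an orthogonal $r\times r$ matrix. Hence $K_i$ is symmetric and commutes with every $I_N\otimes O$. It follows that $K_i=S_i\otimes I_r$ with $S_i$ symmetric.

Choose orthonormal symmetric matrices $X_1,\dots,X_m$ whose span contains all the $S_i$. In Lemma \ref{energy}, $b$ is then the whole squared Hilbert--Schmidt norm of $B_I$. So $b\ge1-C\eta$ by Lemma \ref{bilinear}, while $z\le m/D\le1/4$. The inequality $b\le2z+e_m$ yields
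\[
\frac12\le C\big(\eta\sqrt{m/d}+\sqrt\eta\big).
\]
Since $m\ge d$, we conclude that $\eta\ge c\sqrt{d/m}\ge c\Delta$.

Suppose now that $m>D/4$, and put $q=D-m\ge d$. The linear map $X\mapsto B_I(X\otimes I_r)$ from $\HH$ to $\R^m$ vanishes on some orthonormal $X_1,\dots,X_q\in\HH$. For these matrices $b=0$ and $z=q/D$. The inequality $z\le2b+e_q$ yields
\[
\frac qD\le C\big(\eta\sqrt{q/d}+\sqrt{\eta q/D}\big).
\]
Hence
\[
\eta\ge c\min\Big\{\frac{\sqrt{qd}}D,\ \frac qD\Big\}=c\,\frac{\sqrt{qd}}D\ge\frac c2\sqrt{\frac{qd}{mD}}=\frac c2\,\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We follow the covering method of \cite{CP}. Let $\mathcal V$ be either $\HH$ or $\R^{N\times N}$. Let $L>m$ be its dimension and $\pi_{\mathcal V}$ the orthogonal projection onto it. For a random orthoprojector $\A:\mathcal V\to\R^m$, put
\[
\psi(X,Y)=\frac Lm\ip{\A\pi_{\mathcal V}X}{\A\pi_{\mathcal V}Y}-\ip{\pi_{\mathcal V}X}{\pi_{\mathcal V}Y}.
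\]

For a unit vector $X\in\mathcal V$, Lemma 2.2 of \cite{DG} bounds the probability that $\frac Lm\|\A X\|_2^2$ is at least $x>1$, or at most $x<1$, by $\exp(\frac m2(1-x+\log x))$. Since $1+2y+2y^2\le e^{2y}$ for $y\ge0$, it follows that
\[
\big|\|\A X\|_2^2-m/L\big|\le2(\sqrt{mt}+t)/L
\]
with probability at least $1-2e^{-t}$. The complementary projection has the opposite deviation, so $m$ on the right may be replaced by $\mu=\min\{m,L-m\}$. Thus each fixed $X\in\R^{N\times N}$ satisfies, with the same probability,
\begin{equation}\label{pointwise}
|\psi(X,X)|\le\delta_0\|X\|_F^2,\qquad\delta_0=2(\sqrt{\mu t}+t)/m .
\end{equation}

Let $\mathcal R$ be the set of matrices of rank at most $2r$ and unit Frobenius norm. By \cite[Lemma 3.1]{CP}, it contains a $1/8$-cover $\mathcal R_0$ in Frobenius norm with $|\mathcal R_0|\le72^{2r(2N+1)}\le72^{10d}$. Take $t=(87+\beta)d$ and apply \eqref{pointwise} to all $X_0\pm Y_0$ with $X_0,Y_0\in\mathcal R_0$. Outside an event of probability at most $4\cdot72^{20d}e^{-t}\le e^{-\beta d}$, polarization gives $|\psi|\le\delta_0$ on $\mathcal R_0\times\mathcal R_0$.

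Let $\delta$ be the maximum of $|\psi|$ on $\mathcal R\times\mathcal R$. The difference between a point of $\mathcal R$ and its nearest point in $\mathcal R_0$ is a sum of two mutually orthogonal matrices of rank at most $2r$. Their Frobenius norms add up to at most $\sqrt2/8$. Hence $\delta\le\delta_0+\frac{\sqrt2}4\delta$, and so $\delta\le2\delta_0$. Normalized chords lie in $\mathcal R\cap\mathcal V$, and $|\sqrt{1+x}-1|\le|x|$. Therefore
\begin{equation}\label{upper}
\left|\sqrt{\frac Lm}\,\frac{\|\A(P-Q)\|_2}{\|P-Q\|_F}-1\right|\le\frac{4(\sqrt{\mu t}+t)}m\qquad\text{for all distinct }P,Q\in\PP.
\end{equation}

Take $\mathcal V=\HH$. If $d\le m\le D-d$, then $d\le\mu\le2m(D-m)/D$. The right side of \eqref{upper} is then at most $8(87+\beta)\sqrt{\mu d}/m\le C(1+\beta)\Delta$. If $m<d$, then $\Delta\ge1/\sqrt2$ and the claim is trivial.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{count} and \ref{JL}]
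The first half of Corollary \ref{count} is \eqref{upper} with $L=N^2$, $\mu\le m$ and $m\ge64t/\varepsilon^2$.

For the lower bounds, if $m>D/2$ then $m>N^2/4$. Otherwise $m\le D-d$, and Theorem \ref{main}(b) gives
\[
\varepsilon\ge c\min\{1,\sqrt{d/(2m)}\}.
\]
In Corollary \ref{count}, $f$ is a continuous injection of a $d$ dimensional manifold, so $m\ge d$ and the minimum is the second term. In Corollary \ref{JL}, the assumption $\varepsilon<c$ forces the same conclusion. In both cases $m\ge c\min\{N^2,d/\varepsilon^2\}$. For Corollary \ref{JL} it remains to use $d=N-1$, $\varepsilon^2\ge1/N$ and $\log|\NN|\le N\log17$.
\end{proof}

\begin{remark}\label{window}
For $D-d<m<D$, inequality \eqref{upper} gives an isometry constant $O(d/D)=O(r/N)$. When $r^2\le N$ this is again optimal among all maps. Indeed, by the Borsuk--Ulam theorem the odd map $F$ of Lemma \ref{extension} vanishes at some $X\ne0$. Then \eqref{gram} gives $\|X\|_F^2\le\eta w(X)^2\le8\eta(N/r)\|X\|_F^2$, so $\eta\ge r/(8N)$.

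For larger $r$ the order $r/N$ can be beaten. The matrices $(P-\frac sNI)/\sqrt{d/N}$ lie on the unit sphere of $\HH$. Their inner products with the unit vector $\mathrm{diag}(1,-1,0,\dots,0)/\sqrt2$ have absolute value at most $r^{-1/2}$. For $r\ge2$, stereographic projection from that vector multiplies each distance by a factor between $(1+r^{-1/2})^{-1}$ and $(1-r^{-1/2})^{-1}$. It therefore maps $\PP$ into $\R^{D-1}$ with isometry constant at most $r^{-1/2}$, which is $o(r/N)$ when $r/N^{2/3}\to\infty$.
\end{remark}

\section{Conclusion}
We have determined, up to universal factors, how well subspace projection matrices can be compressed by an arbitrary map. For $m\le D-d$ the optimal isometry constant has order $\min\{1,\sqrt{d(1/m-1/D)}\}$. For every $0<\varepsilon<1$ the least number of measurements has order $\min\{N^2,s(N-s)/\varepsilon^2\}$. Random orthonormal compression attains both.

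The lower bound extends a near isometry from a net to the span of the chords and extracts its bilinear part. Two couplings control the error of that part, and the Khintchine and Grothendieck inequalities transfer this control to its row space and its kernel.

Two questions remain open. We have not identified the best leading constant, and our universal constants are far from optimized. We also do not know the optimal order in the window $D-d<m<D$ when $r>\sqrt N$.

\end{document}
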